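\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{palatino}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{thm}[defi]{Theorem}
\newtheorem{lem}[defi]{Lemma}
\newtheorem{exa}[defi]{Example}

\title{A Short Proof of Slowly Scaling Per-Record Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of Finley et al.\ (2024), which explains how fat-tailed noise protects very influential records.

The theorem concerns noise with density proportional to $e^{f(|z|)}$, where $f$ is decreasing and convex. A record that can move a query by $\Delta$ has pure privacy loss $P=f(0)-f(\Delta)$, this value is tight, and the record's zero-concentrated privacy loss is at most $P\tanh(P/2)$. The existing proof solves an extremal problem by cases and then imports the optimal conversion from pure to zero-concentrated differential privacy.

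Our proof imports nothing. It uses a reflection that exchanges the two output densities, and the inequality $\phi(\theta x)\ge\theta\phi(x)$ for concave $\phi$ with $\phi(0)=0$, applied once to $f(0)-f$ and once to $\tanh$. In an appendix, a separate argument lowers $P\tanh(P/2)$ to $P-1+e^{-P}$, which is optimal for this class of noise.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Statistical agencies often publish totals, such as payroll, to which a few respondents contribute far more than the rest. Differential privacy \citep{dwork} promises every respondent the same protection, and for such totals it can demand so much noise that the release is useless. Per-record differential privacy \citep{seeman} lets the promise depend on the record. The question then becomes how quickly the promise weakens as a record grows.

\citet{finley} show that it can weaken as slowly as logarithmically. The theorem they designate as their main result (their Theorem~5.5, our Theorem~\ref{thm:main}) covers all symmetric noise densities that are decreasing and log-convex on the positive half-line. It gives a pure per-record guarantee, shows that this guarantee is tight, and gives a zero-concentrated guarantee.

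Their proof has two parts. The first rewrites pure privacy as a supremum of log density ratios, and evaluates the supremum by two symmetry reductions and two cases (their Theorems~5.3 and~5.4). The second cites the theorem of \citet{steinke} that $\epsilon$-differential privacy implies $\epsilon\tanh(\epsilon/2)$-zero-concentrated differential privacy. That theorem is proved by reducing an arbitrary mechanism to randomized response and then applying the inequality of \citet{ks}, whose first full proof is due to \citet{bk}. \citet[Theorem~17]{hm} give another treatment of the randomized response step, showing through a third-derivative computation that its R\'enyi curve is concave.

We replace the first part by a triangle inequality, and the second by a reflection and a one-line integral. The ingredients have precedents. The triangle inequality is the classical way to analyze Laplace noise \citep{dwork}, and \citet[Section~3.3]{ding} uses it for general metrics. The subadditivity behind it already appears in the second case of the argument of \citet{finley}. Our Lemma~\ref{lem:cosh} is a special case of the Kearns--Saul inequality in hyperbolic form, and also follows from the quadratic bound on $\ln\cosh$ used by \citet{jj}; we prove it in full. The main simplification is that, for symmetric noise, this lemma can be applied directly under the integral that defines the R\'enyi divergence. No extremal mechanism has to be found.

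Section~\ref{sec:prelim} fixes the definitions, Section~\ref{sec:additive} contains the entire proof, and Section~\ref{sec:conclusion} concludes. The proof does not depend on the appendices. Our contributions are these:
\begin{itemize}
\item We prove all three assertions of the theorem from the definitions.
\item We make explicit a continuity convention without which the tightness assertion is false.
\item We sharpen the zero-concentrated guarantee (Appendix~\ref{app:sharp}), a problem that \citet{finley} leave for future work.
\end{itemize}

\section{Preliminaries}
\label{sec:prelim}

\subsection{Data Model}

A database is a multiset of records, and a query $q$ assigns a real number to each database. We write $D\ominus D'=\{r\}$ when one of $D,D'$ is obtained from the other by adding the record $r$.

\begin{defi}[Per-Record Sensitivity]
The sensitivity of $q$ to the record $r$ is
\[
\Delta(r)=\sup_{D\ominus D'=\{r\}}|q(D)-q(D')|\in[0,\infty].
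\]
\end{defi}

\subsection{Per-Record Differential Privacy}

\begin{defi}[R\'enyi Divergence]
If $X$ and $X'$ have positive densities $p$ and $p'$ on $\R$, and $1<\alpha<\infty$, then
\[
d_\alpha(X\|X')=\frac1{\alpha-1}\ln\int p^\alpha (p')^{1-\alpha},
\qquad
d_\infty(X\|X')=\operatorname*{ess\,sup}\ \ln\frac p{p'}.
\]
\end{defi}

A \emph{policy function} $P$ assigns a value in $[0,\infty]$ to each record.

\begin{defi}[PRDP and PRzCDP \citep{seeman,finley}]
A mechanism $M$ is \emph{$P$-PRDP} (per-record differentially private) if $d_\infty(M(D)\|M(D'))\le P(r)$ whenever $D\ominus D'=\{r\}$. It is \emph{$P$-PRzCDP} (per-record zero-concentrated differentially private) if $d_\alpha(M(D)\|M(D'))\le\alpha P(r)$ for all such pairs and all $\alpha\in(1,\infty)$.
\end{defi}

The second notion is the per-record version of the one introduced by \citet{bs}.

\section{Additive Mechanisms}
\label{sec:additive}

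Let $f:[0,\infty)\to\R$ be weakly decreasing and convex, and let $Z$ have a probability density $f_Z(z)\propto e^{f(|z|)}$. The \emph{additive mechanism} releases $M(D)=q(D)+Z$. Integrability forces $f(x)\to-\infty$ as $x\to\infty$, so we set $f(\infty)=-\infty$.

Two lemmas precede the theorem. The first turns concavity into a triangle inequality.

\begin{lem}[Concave Functions]
\label{lem:concave}
Let $\phi:[0,\infty)\to\R$ be concave and nondecreasing, with $\phi(0)=0$. Then
\begin{align}
\phi(\theta x)&\ge\theta\phi(x) &&(x\ge0,\ 0\le\theta\le1),\label{eq:scale}\\
\bigl|\phi(|x|)-\phi(|y|)\bigr|&\le\phi(|x-y|) &&(x,y\in\R).\label{eq:triangle}
\end{align}
\end{lem}

\begin{proof}
Inequality \eqref{eq:scale} is concavity between $0$ and $x$. For $a,b\ge0$, apply it at $x=a+b$ with weights $\theta$ and $1-\theta$, where $\theta x=a$, and add to get $\phi(a+b)\le\phi(a)+\phi(b)$. Hence $\phi(|x|)\le\phi(|y|+|x-y|)\le\phi(|y|)+\phi(|x-y|)$ for all real $x,y$. Exchanging $x$ and $y$ gives \eqref{eq:triangle}.
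\end{proof}

The second applies \eqref{eq:scale} to $\tanh$, which is concave and increasing on $[0,\infty)$.

\begin{lem}[Growth of $\cosh$]
\label{lem:cosh}
If $|L|\le\epsilon<\infty$ and $\alpha>1$, then
\[
\cosh\bigl((\alpha-\tfrac12)L\bigr)\le e^{\alpha(\alpha-1)\epsilon\tanh(\epsilon/2)}\cosh(L/2).
\]
\end{lem}

\begin{proof}
Since $\cosh$ is even, take $L\ge0$. For $s\ge1$, \eqref{eq:scale} gives $\tanh((s-\frac12)L)\le(2s-1)\tanh(L/2)$. So
\[
\ln\frac{\cosh((\alpha-\frac12)L)}{\cosh(L/2)}
=\int_1^\alpha L\tanh\bigl((s-\tfrac12)L\bigr)\,ds
\le\epsilon\tanh(\epsilon/2)\int_1^\alpha(2s-1)\,ds
=\alpha(\alpha-1)\,\epsilon\tanh(\epsilon/2).\qedhere
\]
\end{proof}

\begin{thm}[Privacy of Additive Mechanisms {\citep[Theorem~5.5]{finley}}]
\label{thm:main}
Let $M$ be the additive mechanism above, and let $P(r)=f(0)-f(\Delta(r))$.
\begin{enumerate}
\item $M$ is $P$-PRDP.
\item With $f$ taken continuous at $0$, the policy function $P$ is tight: if $M$ is $P'$-PRDP, then $P'(r)\ge P(r)$ for every $r$.
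\item $M$ is $P''$-PRzCDP, where $P''(r)=P(r)\tanh(P(r)/2)$.
\end{enumerate}
\end{thm}

\begin{proof}
The function $h=f(0)-f$ satisfies the hypotheses of Lemma~\ref{lem:concave}, and $P(r)=h(\Delta(r))$. Fix $D\ominus D'=\{r\}$, and put $\mu=q(D)$ and $\mu'=q(D')$. The outputs have densities $p(y)=f_Z(y-\mu)$ and $p'(y)=f_Z(y-\mu')$, whose log ratio is
\[
L(y)=\ln\frac{p(y)}{p'(y)}=h(|y-\mu'|)-h(|y-\mu|).
\]

\emph{Part 1.} By \eqref{eq:triangle}, $|L|\le h(|\mu-\mu'|)\le P(r)$ everywhere.

\emph{Part 2.} Concavity makes $h$ continuous on $(0,\infty)$, and here it is continuous at $0$ as well. Thus $L$ is continuous, and $P'(r)\ge\operatorname{ess\,sup}L\ge L(\mu)=h(|\mu-\mu'|)$. As $h$ is continuous and nondecreasing, the supremum of the right side over all such pairs $D,D'$ is $h(\Delta(r))$, even if $\Delta(r)=\infty$.

\emph{Part 3.} We may assume $P(r)<\infty$. The reflection $y\mapsto\mu+\mu'-y$ exchanges $p$ and $p'$, so it preserves $\sqrt{pp'}$ and changes the sign of $L$. Averaging an integral with its reflection gives, for $\alpha\ge1$,
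\[
I(\alpha):=\int p^\alpha(p')^{1-\alpha}
=\int\sqrt{pp'}\,e^{(\alpha-\frac12)L}
=\int\sqrt{pp'}\,\cosh\bigl((\alpha-\tfrac12)L\bigr).
\]
Since $|L|\le P(r)$, Lemma~\ref{lem:cosh} yields $I(\alpha)\le e^{\alpha(\alpha-1)P''(r)}I(1)$ for $\alpha>1$. But $I(1)=\int p=1$, so $d_\alpha(M(D)\|M(D'))\le\alpha P''(r)$.
\end{proof}

The continuity convention in Part~2 is implicit in \citet{finley}, whose proof identifies the essential supremum with the supremum. It excludes no noise distribution: resetting $f(0)$ to $\lim_{x\downarrow0}f(x)$ keeps $f$ decreasing and convex and leaves the law of $Z$ unchanged. It also cannot be dropped. If $f(0)=1$ and $f(x)=-x$ for $x>0$, then $Z$ is standard Laplace noise and $\Delta(r)$ is a valid policy function, although $P(r)=1+\Delta(r)$ whenever $\Delta(r)>0$. Parts~1 and~3 hold with or without the convention.

\begin{exa}
Generalized Gaussian noise has $f(x)=-(x/\sigma)^k$ with $\sigma>0$ and $0<k\le1$, so $P(r)=(\Delta(r)/\sigma)^k$. The choice $f(x)=-d\ln(1+x/\sigma)$ with $d>1$ gives the logarithmic policy function $P(r)=d\ln(1+\Delta(r)/\sigma)$. Both examples are from \citet{finley}.
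\end{exa}

\section{Conclusion}
\label{sec:conclusion}

The guarantees of slowly scaling additive mechanisms follow from concavity and symmetry. Concavity of $f(0)-f$ bounds the log density ratio, and the bound is attained at the mode. Symmetry writes the R\'enyi integral in terms of $\cosh$, and concavity of $\tanh$ compares that integral with its value $1$ at order one. Appendix~\ref{app:sharp} finds the best zero-concentrated guarantee that depends on $P(r)$ alone. For a particular noise distribution, a smaller policy function may still be available.

\appendix

\section{A Sharper Policy Function for Additive Mechanisms}
\label{app:sharp}

Here we show that Laplace noise is the worst case in the class, at every R\'enyi order. For $\eta\ge0$ and $\alpha>1$, let
\[
R_\alpha(\eta)=\frac1{\alpha-1}\ln\frac{\alpha e^{(\alpha-1)\eta}+(\alpha-1)e^{-\alpha\eta}}{2\alpha-1}.
\]
This is the divergence of order $\alpha$ between the standard Laplace distribution and its shift by $\eta$ \citep{mironov}. \citet[Theorem~13]{hm} prove that
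\begin{equation}
\label{eq:hm}
\sup_{\alpha>1}\frac{R_\alpha(\eta)}{\alpha}=\eta-1+e^{-\eta}.
\end{equation}

\begin{thm}[Laplace Noise Is the Worst Case]
In the setting of Theorem~\ref{thm:main}, let $D\ominus D'=\{r\}$, $l=|q(D)-q(D')|$, and $\eta=f(0)-f(l)$. Then $d_\alpha(M(D)\|M(D'))\le R_\alpha(\eta)$ for every $\alpha>1$. Consequently, $M$ is $P^*$-PRzCDP with
\[
P^*(r)=P(r)-1+e^{-P(r)}.
\]
For $f(x)=-x/\sigma$, no smaller PRzCDP policy function is valid.
\end{thm}

\begin{proof}
Keep the notation $h$ and $I(\alpha)$, and let $t=\alpha-1$. Since $Z$ is symmetric,
\[
I(\alpha)=\E\exp\bigl(t\,[h(|Z+l|)-h(|Z|)]\bigr).
\]
Condition on $|Z|=z$. Put $x=\max(z,l)$, $w=\min(z,l)$, and $m=h(w)=\min(h(z),\eta)$, so that $h(x)-h(z)=\eta-m$. Then $|Z+l|$ is $x+w$ or $x-w$, with equal probability. The increment $u=h(x+w)-h(x)$ lies in $[0,m]$ by \eqref{eq:triangle} and monotonicity, and $h(x-w)\le h(x)-u$ by concavity. The conditional expectation is therefore at most
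\[
e^{t(\eta-m)}\cosh(tu)\le e^{t(\eta-m)}\cosh(tm)=\tfrac12e^{t\eta}\bigl(1+e^{-2tm}\bigr).
\]

Next we bound $m$ from below, using the ``new worse than used'' comparison of reliability theory \citep{bp}. By \eqref{eq:triangle}, $f_Z(z+v)\ge e^{-h(z)}f_Z(v)$ for $z,v\ge0$. Integrating over $v\ge0$ gives $S(z):=\Pr(|Z|>z)\ge e^{-h(z)}$. Because $S$ is continuous, $W=-\ln S(|Z|)$ is a standard exponential variable, and we have just shown $W\le h(|Z|)$. Hence $m\ge\min(W,\eta)$, and
\[
I(\alpha)\le\frac{e^{t\eta}}2\Bigl(1+\E e^{-2t\min(W,\eta)}\Bigr)
=\frac{e^{t\eta}}2\Bigl(1+\frac{1+2te^{-(2t+1)\eta}}{2t+1}\Bigr)
=\frac{(t+1)e^{t\eta}+te^{-(t+1)\eta}}{2t+1}.
\]
This is the first claim. The second follows from \eqref{eq:hm}, since $\eta\le P(r)$ and $\eta-1+e^{-\eta}$ is increasing. For $f(x)=-x/\sigma$, the divergence equals $R_\alpha(\eta)$. Taking suprema over $\alpha$ and over the pairs $D,D'$ then gives the last claim.
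\end{proof}

The improvement is strict for $0<P(r)<\infty$, because $P''-P^*=2(\sinh P-P)/(e^P+1)$. At $P(r)=1$, the guarantee falls from about $0.462$ to about $0.368$.

\section{Transformation Mechanisms}
\label{app:transform}

For completeness, we note that Lemma~\ref{lem:concave} also covers the other class of mechanisms in \citet[Theorem~4.4]{finley}, by essentially their argument. Let $q\ge0$, let $F:[a,\infty)\to\R$ be concave and increasing, and let $g$ be measurable. The transformation mechanism releases $g\bigl(F(q(D)+a)+N(0,\sigma^2)\bigr)$.

\begin{thm}[Privacy of Transformation Mechanisms \citep{finley}]
This mechanism is $P$-PRzCDP with $P(r)=\bigl(F(\Delta(r)+a)-F(a)\bigr)^2/(2\sigma^2)$, where $F(\infty)$ is read as a limit.
\end{thm}

\begin{proof}
Apply \eqref{eq:triangle} to $\phi(x)=F(x+a)-F(a)$. If $D\ominus D'=\{r\}$, the two Gaussian means differ by some $\delta$ with $|\delta|\le\phi(\Delta(r))$. Completing the square shows that the Gaussians have divergence $\alpha\delta^2/(2\sigma^2)$. Applying the same measurable map $g$ to two random variables cannot increase their R\'enyi divergence \citep{veh}.
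\end{proof}

\end{document}
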